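# EXACT CONDITIONS ON THE PRECONDITIONER IN GMRES METHODS FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AB-GMRES and BA-GMRES methods solve $\min\|b-Ax\|$ using a preconditioner $B$. Hayami, Yin, and Ito proved that, for matrices and without restarts, both methods give a least squares solution for every $b$ if $\mathcal R(B^{\mathrm T})=\mathcal R(A)$ and $\mathcal R(B)=\mathcal R(A^{\mathrm T})$. We extend this theorem to bounded operators on real Hilbert spaces, whose ranges need not be closed. Let $B=CA^*$, where $C$ is a bounded invertible operator on a separable space. We show that either method, without restarts, converges in norm for every injective $A$ and every $b$ admitting a least squares solution if and only if $C$ or $-C$ is the sum of a coercive and a compact operator. The sufficiency part has a version for noninjective $A$ which contains the matrix theorem. For matrices, we also determine all pairs $(A,B)$ for which BA-GMRES without restarts succeeds for every $b$. Finally, for restart length $k$ and $n\ge 2k+1$, we determine all nonsingular $C\in\mathbf R^{n\times n}$ for which the restarted methods converge for every problem of full column rank.

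**Key words.** least squares problems, GMRES method, preconditioning, restart, Hilbert space, essential coercivity

**AMS subject classifications.** 65F10, 65F20, 65J10

## 1. Introduction.

This paper concerns the least squares problem

$$\min_{x\in X}\|b-Ax\|, \tag{1.1}$$

where $A:X\to Y$ is a bounded linear operator between real Hilbert spaces. The matrix case is $X=\mathbf R^n$, $Y=\mathbf R^m$. The null space $\mathcal N(A)$ may be nontrivial, and the range $\mathcal R(A)$ need not be closed, as happens for integral equations of the first kind.

The AB-GMRES and BA-GMRES methods apply GMRES [17] to (1.1), with an operator $B:Y\to X$ as right or left preconditioner. For matrices, Hayami, Yin, and Ito [10, Corollaries 3.8 and 3.19] showed that if

$$\mathcal R(B^{\mathrm T})=\mathcal R(A),\qquad \mathcal R(B)=\mathcal R(A^{\mathrm T}), \tag{1.2}$$

then both methods, run without restarts, determine a least squares solution without breakdown for all $b$ and all initial guesses. For $A$ of full column rank, (1.2) means that $B=CA^{\mathrm T}$ with an arbitrary nonsingular $C$.

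Morikuni and Hayami [15, Theorem 3.1] relaxed the second condition to $\mathcal R(B)\cap\mathcal N(A)=\{0\}$ for BA-GMRES. Using the theorem of Brown and Walker [3], Jiao and Chen [11, Theorem 2.4] showed that the exact condition for AB-GMRES is $\mathcal R(AB)=\mathcal R((AB)^{\mathrm T})=\mathcal R(A)$.

These results rest on the Krylov subspace becoming invariant, which need not happen in infinite dimensions or within a restart cycle. For example, let $A$ be the identity and $B$ the shift on $\ell^2(\mathbf Z)$, let $b$ be a coordinate vector, and start from zero. Then both range conditions hold, but all iterates vanish. See [4] for examples of this kind.

In Hilbert space, the choice $B=A^*$ leads to self-adjoint problems and is covered by the theory of conjugate gradient type methods [9, 16]. Moret [14] and Blechta [2] analyzed GMRES for compact perturbations of multiples of the identity and of coercive operators, respectively. Their results require the operator to which GMRES is applied to have a bounded inverse. This fails for $AB$ and $BA$ when $\mathcal R(A)$ is not closed, and small residuals then do not imply small errors.

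In this paper, we determine which $C$ retain in Hilbert space the property that all nonsingular $C$ have for matrices. Our main result (Corollary 4.9) concerns a bounded invertible $C$ on a separable space. It says that either method with $B=CA^*$ converges in norm for all injective $A$, whenever a solution exists, if and only if $C$ or $-C$ is coercive up to a compact operator. The sufficiency part (Theorem 4.5) also covers noninjective $A$, and its finite-dimensional case contains the results of [10, 15] quoted above. For matrices, we further give the exact condition on an arbitrary $B$ for BA-GMRES (Theorem 3.1), and the exact conditions on $C$ for restart length $k$ when $n\ge2k+1$ (Theorem 3.3).

Section 2 defines the methods. Section 3 treats matrices, and section 4 treats Hilbert spaces. Section 5 collects the conditions on the preconditioner, and section 6 concludes.

## 2. The AB-GMRES and BA-GMRES methods.

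Arithmetic is exact throughout. Given $x_0\in X$, write $r_k=b-Ax_k$ and

$$M=BA,\qquad T=AB,\qquad V_k=\operatorname{span}\{Br_0,MBr_0,\dots,M^{k-1}Br_0\},\qquad V_0=\{0\}.$$

The $k$th iterate $x_k\in x_0+V_k$ minimizes $\|b-Ax\|$ in AB-GMRES and $\|B(b-Ax)\|$ in BA-GMRES.

We call step $k$ of AB-GMRES *regular* if $Tr_0,\dots,T^kr_0$ are linearly independent. For BA-GMRES, the same is required of $MBr_0,\dots,M^kBr_0$. This says that the Arnoldi process reaches step $k$ and that the Hessenberg least squares problem has full rank. The iterate $x_k$ is then unique. Step $0$ is always regular.

A method *determines a least squares solution without breakdown* if $A^*r_k=0$ at some regular step, where it stops. We say that it *converges* if either this happens, or all steps are regular and $x_k$ tends in norm to a solution of (1.1).

AB-GMRES($k$) and BA-GMRES($k$) restart from the current iterate after every $k$ steps. They converge if they stop at a solution of (1.1) or their iterates tend to one.

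## 3. Solution of matrix least squares problems.

Let $A\in\mathbf R^{m\times n}$ and $B\in\mathbf R^{n\times m}$.

### 3.1. The methods without restarts.

We begin with an arbitrary $B$.

**THEOREM 3.1.** *BA-GMRES determines a least squares solution without breakdown for all $b$ and $x_0$ if and only if*

$$\text{(a) }\mathcal R(ABA)=\mathcal R(A),\qquad \text{(b) }B\,\mathcal N(A^{\mathrm T})\subseteq\mathcal N(A),\qquad \text{(c) }B\,\mathcal N(A^{\mathrm T})\perp\mathcal R(BA).$$

*Proof.* We may take $x_0=0$. Write $b=Ay+w$ with $w\in\mathcal N(A^{\mathrm T})$, so that $x_k$ is a solution exactly when $r_k=w$.

If (a) holds, then $A$, $M$, and $AM$ have the same rank. Hence $\mathcal N(M)=\mathcal N(A)$, $\mathbf R^n=\mathcal R(M)\oplus\mathcal N(A)$, and $M$ maps $\mathcal R(M)$ bijectively onto itself.

($\Longrightarrow$) For $b=Ay$ we have $V_k\subseteq\mathcal R(M)$, so $r_k=0$ gives $Ay\in\mathcal R(AM)$. This proves (a).

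Next, let $w\in\mathcal N(A^{\mathrm T})$, and write $Bw=Mz+u$ with $Au=0$. For $b=w-Az$ we have $Bb=u$. Thus $V_k\subseteq\mathcal N(A)$ and $r_k=b$ for every $k$. This forces $Az=0$, so $Bw=u$, which proves (b).

Finally, let $b=Ay+w$ with $Ay\ne0$. Then $r_k=w$ for some $k\ge1$. By minimality, $Bw$ is orthogonal to $MV_k$, which contains $MBb=M^2y$. Hence $Bw\perp\mathcal R(M^2)=\mathcal R(M)$.

($\Longleftarrow$) By (b), $M^jBb=M^{j+1}y$ for $j\ge1$. Let $d$ be the dimension of $\operatorname{span}\{My,M^2y,\dots\}$. Since $M$ is bijective on this space, $M^2y,\dots,M^{d+1}y$ form a basis of it. Thus step $d$ is regular, and $My\in MV_d$. By (c),

$$\|B(b-Ax)\|^2=\|Bw\|^2+\|M(y-x)\|^2 .$$

Therefore $y-x_d\in\mathcal N(M)=\mathcal N(A)$, and $r_d=w$. ∎

Conditions (a) and (b) together are equivalent to the condition of [11] for AB-GMRES. So if BA-GMRES succeeds for every $b$, then so does AB-GMRES.

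The converse is false. For $A=\operatorname{diag}(1,0)$, the matrix $B=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ satisfies (a) and (b), but not (c). For the same $A$, the matrix $B=I$ satisfies all three conditions, but neither equality in (1.2).

### 3.2. The restarted methods.

Now let $\operatorname{rank}A=n$ and $B=CA^{\mathrm T}$ with $C$ nonsingular, so that (1.2) holds. The words "definite" and "semidefinite" allow either sign. The following lemma produces stagnating cycles.

**LEMMA 3.2.** *Let $g,v_0\in\mathbf R^n$ be linearly independent, and let $l\ge1$. Suppose that $n\ge2l+1$, or that $C+C^{\mathrm T}$ is definite and $n\ge l+1$. Then there is a symmetric positive definite $S$ such that $g^{\mathrm T}S(CS)^jv_0=0$ for $0\le j<l$.*

*Proof.* We construct $w_0,\dots,w_{l-1}$, and set $v_{j+1}=Cw_j$, so that the following hold for each $j<l$:

- the vectors $g,v_0,\dots,v_j$ are independent;
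- $g^{\mathrm T}w_j=0$;
- the matrix $(v_i^{\mathrm T}w_{i'})_{0\le i,i'\le j}$ is symmetric positive definite.

Suppose $w_0,\dots,w_{j-1}$ have been chosen and $g,v_0,\dots,v_j$ are independent, with span $U$. We may prescribe the inner products of $w_j$ with these vectors. Take $g^{\mathrm T}w_j=0$ and $v_i^{\mathrm T}w_j=v_j^{\mathrm T}w_i$ for $i<j$, and take $v_j^{\mathrm T}w_j$ large enough for positive definiteness. This fixes $w_j$ modulo $U^\perp$.

If $j\le l-2$, we also need $Cw_j\notin U$. This can be arranged provided $CU^\perp\not\subseteq U$. Here $\dim U\le l$. In the first case, $\dim CU^\perp\ge n-l>\dim U$. In the second, there is a nonzero $u\in U^\perp$, and $u^{\mathrm T}Cu\neq0$ shows that $Cu\notin U$.

Put $V=[v_0,\dots,v_{l-1}]$ and $W=[w_0,\dots,w_{l-1}]$, and let $\Pi$ be the orthogonal projector onto $\mathcal R(V)^\perp$. Then

$$S=W(V^{\mathrm T}W)^{-1}W^{\mathrm T}+\Pi$$

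is symmetric positive semidefinite, and $SV=W$. If $Sx=0$, then $x=Vz$ with $W^{\mathrm T}Vz=0$, so $x=0$. Finally, $S(CS)^jv_0=w_j\perp g$ for $j<l$. ∎

**THEOREM 3.3.** *Let $k\ge1$ and $m\ge n\ge2k+1$, and let $C\in\mathbf R^{n\times n}$ be nonsingular. The restarted method with $B=CA^{\mathrm T}$ converges for all $A\in\mathbf R^{m\times n}$ of rank $n$, all $b$, and all $x_0$ if and only if*

1. *$C$ is a multiple of the identity, in the case of BA-GMRES($k$);*
2. *$C+C^{\mathrm T}$ is definite, in the case of AB-GMRES($1$);*
3. *$C+C^{\mathrm T}$ is semidefinite or $C=C^{\mathrm T}$, in the case of AB-GMRES($k$) with $k\ge2$.*

*If $C+C^{\mathrm T}$ is definite, statement 1 holds for all $m\ge n\ge k+1$.*

*Proof.* Put $S=A^{\mathrm T}A$ and $y=A^{\mathrm T}r_0$. Every symmetric positive definite $S$ and every $y$ can occur. By (1.2) and [10], no cycle breaks down before reaching the solution.

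A cycle replaces $y$ by $p(SC)y$, where $\deg p\le k$ and $p(0)=1$. The polynomial minimizes a fixed norm of the result. This norm is $y\mapsto(y^{\mathrm T}S^{-1}y)^{1/2}$ for AB-GMRES and $y\mapsto\|Cy\|$ for BA-GMRES. The cycle leaves the iterate unchanged if

$$
\begin{aligned}
y^{\mathrm T}(CS)^{j-1}Cy&=0\quad(1\le j\le k)&&\text{for AB-GMRES},\\
(Cy)^{\mathrm T}(CS)^{j}Cy&=0\quad(1\le j\le k)&&\text{for BA-GMRES},
\end{aligned} \tag{3.1}
$$

and strictly reduces the norm otherwise.

The reduction factor is an infimum of continuous functions of $y$, so it attains its maximum on the unit sphere. Hence, for a given $S$, the method converges for all data if and only if (3.1) has no solution $y\ne0$. This proves statement 2.

For statement 1, if $C$ is a multiple of $I$, then (3.1) fails at $j=1$ for every $y\neq0$. Otherwise there is a $v$ such that $v$ and $C^{\mathrm T}v$ are independent. Lemma 3.2 with $v_0=v$, $g=C^{\mathrm T}v$, and $l=k$ gives (3.1) for $y=C^{-1}v$. This also proves the last assertion.

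For statement 3, let $C$ be symmetric or $C+C^{\mathrm T}$ semidefinite. If $y\neq0$ and $y^{\mathrm T}Cy=0$, then $C^{\mathrm T}y=\pm Cy$. Hence $y^{\mathrm T}CSCy=\pm(Cy)^{\mathrm T}S(Cy)\ne0$, and (3.1) fails.

Conversely, let $C+C^{\mathrm T}$ be indefinite and $C\ne C^{\mathrm T}$. We claim that some $y$ in the cone $y^{\mathrm T}Cy=0$ has $Cy$ and $C^{\mathrm T}y$ independent. If not, every nonzero vector of the cone is an eigenvector of $C^{-1}C^{\mathrm T}$.

In suitable coordinates $(\xi,\eta,\zeta)$, the cone is $\|\xi\|=\|\eta\|$, with the blocks $\xi$ and $\eta$ nonempty. It spans $\mathbf R^n$, and its image in projective space is connected because $n\ge3$. The eigenvalue is continuous on this image and takes finitely many values, so it is a constant $\mu$. Thus $C^{\mathrm T}=\mu C$. Adding the transposed equation gives $\mu=1$, a contradiction.

For such a $y$, Lemma 3.2 with $v_0=Cy$, $g=C^{\mathrm T}y$, and $l=k-1$ gives (3.1). ∎

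The sufficiency parts of Theorem 3.3 use standard nonstagnation arguments; see [6, 18]. The contribution here is that no other $C$ works. Matalon and Spillane [13] construct systems with prescribed convergence curves for left and right preconditioning, whereas here $C$ is given in advance.

## 4. Convergence analysis in Hilbert space.

A bounded operator $K$ is *coercive* if $(Ky,y)\ge a\|y\|^2$ for some $a>0$ and all $y$. It need not be symmetric. We call $K$ *essentially coercive* if $K$ or $-K$ is the sum of a coercive and a compact operator (cf. [1]). In finite dimensions, every operator has this property. There are no restarts in this section.

### 4.1. The condition for B.

Let $P$ be the orthogonal projector onto $X_1=\mathcal N(A)^\perp$. We assume that

$$B=CA^*\text{ with }C\text{ bounded, and }C_1:=PC|_{X_1}\text{ is injective and essentially coercive.} \tag{4.1}$$

By Douglas's lemma [5], a factorization $B=CA^*$ with $C$ bounded exists if and only if $\mathcal R(B^*)\subseteq\mathcal R(A)$.

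For matrices, $\mathcal R(B)=CX_1$. Hence $C_1$ is injective exactly when $\operatorname{rank}B=\operatorname{rank}A$ and $\mathcal R(B)\cap\mathcal N(A)=\{0\}$. In that case (4.1) is the condition of [15], and it follows from (1.2).

We first simplify the setting. By the Lax–Milgram lemma and the Fredholm alternative, $C_1$ has a bounded inverse. Put $A_1=A|_{X_1}$, $B_1=C_1A^*$, and $J=CC_1^{-1}$. Then

$$PJ=I,\qquad AJ=A_1,\qquad B=JB_1 .$$

So $V_k$ is the image under the injective map $J$ of the corresponding space for $(A_1,B_1)$. Both $AJ$ and $BAJ$ are injective. Therefore step $k$ of either method is regular whenever $\dim V_k=k$.

Also, $\|C_1^{-1}\|^{-1}\|A^*r\|\le\|Br\|\le\|C\|\,\|A^*r\|$ for all $r\in Y$. Neither the sign of $C$ nor the component of $r_0$ in $\mathcal N(A^*)$ affects the iterates. Writing the iterates as $x_0+Jv$ and renaming, we arrive at the following.

**Reduced setting.** The operator $A$ is injective, and $B=CA^*$, where $C$ is invertible and is the sum of a coercive and a compact operator. Moreover, $x_0=0$ and $b\in\overline{\mathcal R(A)}$. The iterate $x_k\in V_k$ either minimizes $\|b-Ax\|$ on $V_k$ or satisfies

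$$\|A^*(b-Ax_k)\|\le\kappa\min_{v\in V_k}\|A^*(b-Av)\|. \tag{4.2}$$

Here $\kappa$ is the number $\|C\|\,\|C_1^{-1}\|$ from the original problem.

### 4.2. Sufficiency.

Lemmas 4.1–4.4 refer to the reduced setting. Put $G=C^{-1}$.

**LEMMA 4.1.** *There are $\alpha>0$, $\gamma\ge0$, and a subspace $Z$ of finite codimension $\nu$ such that*

$$(Gv,v)\ge\alpha\|v\|^2-\gamma\|Av\|^2\quad(v\in X),\qquad (Gv,v)\ge\alpha\|v\|^2\quad(v\in Z). \tag{4.3}$$

*Proof.* The inverse of a coercive operator is coercive. Hence $G=G_0+K$, where $K$ is compact and $(G_0v,v)\ge2\alpha\|v\|^2$ for some $\alpha>0$. Take for $Z$ the null space of a finite-rank operator within distance $\alpha$ of $K$. This gives the second inequality.

If the first fails for every $\gamma$, there are unit vectors $v_j$ with $(Gv_j,v_j)<\alpha-j\|Av_j\|^2$. Then $Av_j\to0$. Since $\mathcal R(A^*)$ is dense, $v_j\to0$ weakly, so $Kv_j\to0$. Thus $\liminf(Gv_j,v_j)\ge2\alpha$, a contradiction. ∎

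Set $\lambda_0=1/(2\gamma(\nu+1))$, with $\lambda_0=\infty$ if $\gamma=0$. Below, $c$ denotes constants that depend only on $\alpha$, $\|G\|$, and $\kappa$.

**LEMMA 4.2.** *For $0<\lambda\le\lambda_0$, the operators $E_\lambda=\lambda(M+\lambda)^{-1}$ and $Q_\lambda=\lambda(T+\lambda)^{-1}$ exist, and*

$$\|Q_\lambda\|\le1,\qquad\|E_\lambda\|\le c,\qquad \|Q_\lambda A\|+\|A^*Q_\lambda\|+\|E_\lambda B\|\le c\lambda^{1/2}. \tag{4.4}$$

*Moreover, for all $x\in X$ and $f\in\overline{\mathcal R(A)}$,*

$$E_\lambda x\to0,\qquad\lambda^{-1/2}Q_\lambda Ax\to0,\qquad Q_\lambda f\to0\qquad(\lambda\to0). \tag{4.5}$$

*Proof.* We have $M+\lambda=C(A^*A+\lambda G)$. Since $\lambda\gamma\le\frac12$, (4.3) gives

$$((A^*A+\lambda G)v,v)\ge\tfrac12\|Av\|^2+\alpha\lambda\|v\|^2 . \tag{4.6}$$

So $M+\lambda$ is invertible. Multiplication shows that $T+\lambda$ is invertible too, with $Q_\lambda=I-A(M+\lambda)^{-1}B$. In addition,

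$$AE_\lambda=Q_\lambda A,\qquad E_\lambda B=BQ_\lambda,\qquad Q_\lambda T=\lambda(I-Q_\lambda).$$

For $v=E_\lambda x$, the left side of (4.6) is $\lambda(Gx,v)$. This yields first $\|v\|\le\|G\|\,\|x\|/\alpha$ and then $\|Av\|\le c\lambda^{1/2}\|x\|$.

For $v=(M+\lambda)^{-1}Bf$ with $f\in Y$, the left side is $(f,Av)\le\frac12\|f\|^2+\frac12\|Av\|^2$. Hence $\alpha\lambda\|v\|^2\le\frac12\|f\|^2$. This bounds $E_\lambda B$, and also $A^*Q_\lambda=GE_\lambda B$. For the same $v$, we have $Q_\lambda f=f-Av$ and

$$(Q_\lambda f,Av)=\lambda(Gv,v)\ge-\tfrac12\|Av\|^2.$$

Expanding $\|f\|^2=\|Q_\lambda f+Av\|^2$ now gives $\|Q_\lambda f\|\le\|f\|$.

The three families in (4.5) are uniformly bounded, so it suffices to check dense subsets. For the first two, take $x=Bw$ and use $\|E_\lambda B\|\le c\lambda^{1/2}$ and $\|Q_\lambda T\|\le2\lambda$. For the third, take $f\in\mathcal R(A)$ and use (4.4). ∎

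Now let $k\ge1$ and $\dim V_k=k$. Write the minimizer of $\|b-Av\|$ on $V_k$ as $\hat x=\sum_{j=0}^{k-1}a_jM^jBb$. Its residual is

$$\hat r=p(T)b,\qquad p(z)=1-\sum_{j=0}^{k-1}a_jz^{j+1}.$$

The next lemma is the central step. It shows that if $A$ is nearly singular on $V_k$, then $p$ grows quickly along the negative axis.

**LEMMA 4.3.** *There is a number $t_k\ge\max\{0,\ \alpha(k-\nu)/\|A\|^2\}$ such that*

$$\alpha\|v\|^2\le(t_k+\gamma)\|Av\|^2\quad(v\in V_k),\qquad p(-\mu)\ge\tfrac12\mu t_k\quad(0<\mu\le\lambda_0). \tag{4.7}$$

*Proof.* Give $V_k$ the inner product $(Av,Aw)$. Define $F:V_k\to V_k$ by

$$(AFv,Aw)=(Gv,w)\qquad(v,w\in V_k).$$

Since $(GBb,w)=(b,Aw)=(A\hat x,Aw)$, we have $FBb=\hat x$. Since $GM=A^*A$, we have $FM^jBb=M^{j-1}Bb$ for $1\le j<k$. So the matrix of $F$ in the basis $Bb,\dots,M^{k-1}Bb$ is a companion matrix, and

$$\det(I-zF)=p(z).$$

Let $\theta_1,\dots,\theta_k$ be the eigenvalues of the symmetric part $F_s$ of $F$. Its Rayleigh quotient is $(Gv,v)/\|Av\|^2$. By (4.3) and the minimax principle, all $\theta_i\ge-\gamma$, and at least $k-\nu$ of them are at least $\alpha/\|A\|^2$. In particular, at most $\nu$ are negative.

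Let $t_k$ be the sum of the positive $\theta_i$. The lower bound on $t_k$ follows. Also $(Gv,v)\le t_k\|Av\|^2$ on $V_k$, which together with (4.3) gives the first inequality in (4.7).

The operator $H=I+\mu F_s$ is positive definite, and $I+\mu F=H^{1/2}(I+K)H^{1/2}$ with $K$ skew-symmetric. Since $\det(I+K)\ge1$,

$$p(-\mu)=\det(I+\mu F)\ge\prod_i(1+\mu\theta_i)\ge(1-\mu\gamma)^{\nu}(1+\mu t_k)\ge\tfrac12\mu t_k.\qquad∎$$

**LEMMA 4.4.** *Suppose that $t_k>0$ and $\lambda:=48/t_k\le\lambda_0$. Then, for both methods,*

$$\|b-Ax_k\|\le c\|Q_\lambda b\|. \tag{4.8}$$

*If $b=Ax_*$, then also*

$$\|x_k-x_*\|\le\|E_\lambda x_*\|+c\lambda^{-1/2}\|Q_\lambda Ax_*\|. \tag{4.9}$$

*Proof.* Put $\rho=\|Q_\lambda b\|$. We have $t_k+\gamma\le49/\lambda$ and $\|Av\|^2\le\|A^*Av\|\,\|v\|$. Hence (4.7) gives

$$\|v\|\le c\lambda^{-1/2}\|Av\|,\qquad\|Av\|\le c\lambda^{-1/2}\|A^*Av\|\qquad(v\in V_k). \tag{4.10}$$

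It also gives $p(-\lambda)\ge24$ and $p(-\lambda/2)\ge12$. For $\mu\in\{\lambda,\lambda/2\}$, define

$$h_\mu(z)=\frac{\mu}{z+\mu}\left(1-\frac{p(z)}{p(-\mu)}\right).$$

This is a polynomial of degree less than $k$, and $h_\mu(T)b=Q_\mu\bigl(b-\hat r/p(-\mu)\bigr)$.

First, let $h=2h_{\lambda/2}-h_\lambda$. Then $h(0)=1-2/p(-\lambda/2)+1/p(-\lambda)\ge\frac56$. Since $2Q_{\lambda/2}-Q_\lambda=Q_{\lambda/2}Q_\lambda$,

$$h(T)b=Q_{\lambda/2}Q_\lambda b-\frac{2\,Q_{\lambda/2}\hat r}{p(-\lambda/2)}+\frac{Q_\lambda\hat r}{p(-\lambda)}. \tag{4.11}$$

The vector $\tilde r=h(T)b/h(0)$ equals $b-A\tilde x$ for some $\tilde x\in V_k$. By minimality and (4.4),

$$\|\hat r\|\le\|\tilde r\|\le\tfrac65\left(\rho+\tfrac14\|\hat r\|\right).$$

Hence $\|\hat r\|\le\|\tilde r\|\le2\rho$. This proves (4.8) for AB-GMRES.

Applying $A^*$ to (4.11) and using (4.4) gives $\|A^*\tilde r\|\le c\lambda^{1/2}\rho$. If $x_k$ satisfies (4.2), then (4.10) yields

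$$\|A(x_k-\tilde x)\|\le c\lambda^{-1/2}(1+\kappa)\|A^*\tilde r\|\le c\rho .$$

This proves (4.8) for BA-GMRES.

Next, let $b=Ax_*$, and put $u=\lambda^{-1}Bh_\lambda(T)b\in V_k$. Since $\lambda^{-1}E_\lambda M=I-E_\lambda$,

$$x_*-u=E_\lambda x_*+\frac{E_\lambda B\hat r}{\lambda\,p(-\lambda)},\qquad b-Au=Q_\lambda b+\frac{(I-Q_\lambda)\hat r}{p(-\lambda)}.$$

Thus $\|x_*-u\|\le\|E_\lambda x_*\|+c\lambda^{-1/2}\rho$ and $\|b-Au\|\le2\rho$. By (4.10) and (4.8),

$$\|x_k-u\|\le c\lambda^{-1/2}\|A(x_k-u)\|\le c\lambda^{-1/2}\rho.$$

Adding the two bounds gives (4.9). ∎

We now return to the original setting. Here $A^\dagger$ denotes the Moore–Penrose inverse, which may be unbounded.

**THEOREM 4.5.** *Assume (4.1), and let $b\in Y$ and $x_0\in X$ be arbitrary. Then AB-GMRES and BA-GMRES do not break down before reaching a least squares solution, and $Ax_k$ reaches or tends to the orthogonal projection of $b$ onto $\overline{\mathcal R(A)}$. If (1.1) has a solution, both methods converge to the solution*

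$$x_*=x_0+CC_1^{-1}A^\dagger r_0 .$$

*If (1.1) has no solution, then $\|x_k\|\to\infty$.*

*Proof.* Pass to the reduced setting. Suppose first that $V_{d+1}=V_d$, with $d$ minimal. Then step $d$ is regular. The injective operator $M$ maps $V_d$ onto itself, so $Bb=Mv$ for some $v\in V_d$. Hence $A^*(b-Av)=0$, and both methods give $x_d=v$.

Otherwise all steps are regular, and $t_k\to\infty$ by Lemma 4.3. Lemma 4.4 applies for all large $k$, with $\lambda\to0$. By (4.5) and (4.8), $Ax_k\to b$.

If $b=Ax_*$, then (4.5) and (4.9) give $x_k\to x_*$. If $b\notin\mathcal R(A)$, no subsequence of $x_k$ is bounded, since a weak limit point $x$ would satisfy $Ax=b$.

The map $v\mapsto x_0+Jv$ carries these statements back to the original problem, because $J$ is bounded and $\|Jv\|\ge\|v\|$. ∎

Under (4.1), the operators $AB$ and $BA$ may be nonnormal and may have negative eigenvalues. When $C$ itself is coercive, the proof gives bounds that do not depend on the dimension or on the condition number of $A$.

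**COROLLARY 4.6.** *Let $B=CA^*$, where $C\ne0$ and $(Cy,y)\ge\omega\|C\|\,\|y\|^2$ for all $y$, with $\omega>0$. Suppose (1.1) has a solution. Then at every regular step $k\ge1$ of either method,*

$$\|x_k-x_*\|\le c_\omega\|x_0-x_*\|,\qquad\|A(x_k-x_*)\|\le c_\omega k^{-1/2}\|A\|\,\|x_0-x_*\|,$$

*where $c_\omega$ depends only on $\omega$.*

*Proof.* Scale $C$ so that $\|C\|=1$. In the reduced setting, (4.3) holds with $\alpha=\omega$ and $\gamma=\nu=0$. The numbers $\|G\|$, $\kappa$, and $\|J\|$ are at most $1/\omega$. Lemma 4.4 therefore applies at every regular step, with $\lambda\le48\|A\|^2/(\omega k)$. Now insert (4.4) in (4.8) and (4.9). ∎

Several ingredients above come from earlier work. The identity $p(z)=\det(I-zF)$ expresses the known fact that the zeros of the residual polynomial are harmonic Ritz values. The determinant estimate is the Ostrowski–Taussky inequality. The number $t_k$ plays the role that $|p'(0)|$ has in the self-adjoint theory [9, 16]. Dividing $p$ by $p(-\mu)$ is the device used for shifted systems by Frommer and Glässner [7].

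### 4.3. Necessity.

Essential coercivity is known to characterize the invertible operators for which every Galerkin approximation converges; see Markus [12], Gohberg and Fel'dman [8], and Arendt, Chalendar, and Eymard [1]. The next lemma is a form of the necessity part of that result, and we include a proof. We then choose $A$ so that both GMRES methods follow a divergent Galerkin sequence.

For a closed subspace $U$, let $P_U$ be the orthogonal projector onto $U$, and put $C_U=P_UC|_U$.

**LEMMA 4.7.** *Let $C$ be bounded and invertible, but not essentially coercive. For every $\varepsilon>0$, each finite-dimensional subspace $U_0$ lies in a finite-dimensional subspace $U$ such that $C_U$ is invertible and $\|C_U^{-1}\|>1/\varepsilon$.*

*Proof.* The space $X$ is necessarily infinite-dimensional. Let $Z=(U_0+C^*U_0)^\perp$.

Suppose $|(Cz,z)|\ge\varepsilon$ on the unit sphere of $Z$. By connectedness the sign is constant. Then, for one choice of sign, $\pm P_ZCP_Z+I-P_Z$ is coercive and differs from $\pm C$ by an operator of finite rank. This is excluded.

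Hence there is a unit vector $z\in Z$ with $|(Cz,z)|<\varepsilon$. Both $z$ and $Cz$ are orthogonal to $U_0$. So $U=U_0+\operatorname{span}\{z\}$ satisfies

$$\|P_UCz\|<\varepsilon. \tag{4.12}$$

Suppose $C_U$ is singular. Choose nonzero $u,u'\in U$ with $Cu\perp U$ and $C^*u'\perp U$. The vectors $Cu$ and $C^*u'$ are nonzero. Therefore the unit vectors $y\in U^\perp$ with

$$(Cu,y)\ne0,\qquad(Cy,u')\ne0$$

are dense in the unit sphere of $U^\perp$. Choose one so nearly orthogonal to $Cz$ that (4.12) still holds for $U+\operatorname{span}\{y\}$.

In an orthonormal basis, this enlargement borders the matrix of $C_U$ by a row outside its row space and a column outside its column space. The rank increases by two, so the nullity decreases by one. After finitely many enlargements $C_U$ is invertible, and (4.12) gives the bound. ∎

**THEOREM 4.8.** *Let $X$ be separable, and let $C$ be bounded and invertible, but not essentially coercive. Then there are a compact, self-adjoint, injective $A:X\to X$ and a $b\in\mathcal R(A)$ such that, for $B=CA^*$ and $x_0=0$, the iterates of both AB-GMRES and BA-GMRES are unbounded.*

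*Proof.* By Lemma 4.7, there are finite-dimensional subspaces $U_1\subseteq U_2\subseteq\cdots$ with dense union such that $C_{U_j}$ is invertible and $\|C_{U_j}^{-1}\|>j$. The operators

$$\Gamma_j=CC_{U_j}^{-1}P_{U_j}$$

have norms at least $j/\|C^{-1}\|$. By the uniform boundedness principle, we can fix $x\in X$ with $\sup_j\|\Gamma_jx\|=\infty$.

We choose positive numbers $\varepsilon_1=1,\varepsilon_2,\dots$ inductively. Given $\varepsilon_1,\dots,\varepsilon_j$, put

$$A^{(j)}=\sum_{i\le j}\varepsilon_iP_{U_i}.$$

Then $\mathcal N(A^{(j)})^\perp=U_j$, so (4.1) holds for $A^{(j)}$. By Theorem 4.5, both methods with right-hand side $A^{(j)}x$ stop at a regular step $d_j$, with iterate $\Gamma_jx$.

Now let $A$ vary, with $B=CA^*$ and $b=Ax$. At a regular step, the coefficients of the iterate in the basis $M^iBb$ solve a linear system with a nonsingular Gram matrix. The basis and the system depend continuously on $A$.

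Hence there is an $\eta_j>0$ with the following property. If $\|A-A^{(j)}\|\le\eta_j$, then step $d_j$ of each method is regular and

$$\|x_{d_j}-\Gamma_jx\|\le1 .$$

Set $\varepsilon_{j+1}=\frac12\min(\varepsilon_j,\eta_j)$.

The operator $A=\sum_{i\ge1}\varepsilon_iP_{U_i}$ is compact and self-adjoint. It is injective, because $(Av,v)=\sum_i\varepsilon_i\|P_{U_i}v\|^2$ and the union of the $U_i$ is dense. Finally, $\|A-A^{(j)}\|\le2\varepsilon_{j+1}\le\eta_j$ for every $j$. So for $b=Ax$ we obtain $\sup_j\|x_{d_j}\|=\infty$. ∎

Theorems 4.5 and 4.8 give the main result.

**COROLLARY 4.9.** *Let $C$ be a bounded invertible operator on a separable real Hilbert space $X$. The following are equivalent.*

1. *AB-GMRES with $B=CA^*$ converges for every bounded injective $A$ from $X$ to a Hilbert space, every $b$ for which (1.1) has a solution, and every $x_0$.*
2. *The same holds for BA-GMRES.*
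3. *$C$ or $-C$ is the sum of a coercive and a compact operator.*

## 5. The choice of B.

Let $B=CA^*$ with $C$ bounded and invertible. The table lists the exact conditions on $C$ for convergence for all injective $A$, all $b$ admitting a least squares solution, and all $x_0$. The first row is the theorem of [10].

| Setting | AB-GMRES | BA-GMRES |
|---|---|---|
| Matrices, no restarts | none | none |
| Matrices, restart length $1$, $n\ge3$ | $C+C^{\mathrm T}$ definite | $C$ a multiple of $I$ |
| Matrices, restart length $k\ge2$, $n\ge2k+1$ | $C+C^{\mathrm T}$ semidefinite, or $C=C^{\mathrm T}$ | $C$ a multiple of $I$ |
| Separable Hilbert space, no restarts | $C$ essentially coercive | $C$ essentially coercive |

Necessity here refers to a fixed $C$ and all $A$. A preconditioner that violates these conditions may still work for a particular $A$, for instance one from which it was computed.

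## 6. Conclusions.

We extended the theorem of Hayami, Yin, and Ito to bounded operators on Hilbert spaces, without assuming a closed range. Under (4.1), both methods converge in norm whenever a least squares solution exists. For invertible $C$ on a separable space, essential coercivity is also necessary if convergence is to hold for all injective $A$.

For matrices, we found the exact condition on $B$ for BA-GMRES without restarts. We also found the exact conditions on $C$ for both restarted methods to converge on all problems of full column rank, when $n\ge2k+1$. Restarts in infinite dimensions and the effect of rounding errors were not treated.
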